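# An Exact Criterion for Consensus of Controllable Linear Agents under Fuel Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines when $N$ agents with identical controllable linear dynamics, bounded inputs and fixed fuel budgets can reach consensus in finite time. Rautela, Patil, Mulla and Kar answered this question for double integrators. We give a necessary and sufficient condition for any order, any number of inputs and unequal budgets, including the critical case. For integrator chains with a common budget, the critical case is expressed through Hankel determinants. We then consider scalar chains of order $M+1$ in which the $M$-th derivative is initially largest at one agent only and smallest at one agent only. If the critical budget is insufficient, the minimum time with excess fuel $\varepsilon\downarrow0$ is asymptotic to $(\kappa/\varepsilon)^{1/k}$, and we determine $k\in\{1,\dots,M\}$ and $\kappa$. Finally, the known reduction of the minimum time to groups of $n+1$ agents is shown to be best possible for every controllable system with $n$ states. Two examples illustrate the results.

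**Index Terms:** Linear systems, Constrained control, Optimal control, Multi-agent systems.

## I. Introduction

Bringing a group of vehicles to a common state is a basic task in cooperative control. For spacecraft and aerial vehicles, it must be done with limited thrust and a finite supply of fuel. Two questions then come before the design of any protocol: whether the fuel on board permits consensus at all, and how soon consensus can occur.

Time-optimal rendezvous of first-order agents was related to smallest enclosing balls in [2]. Double integrators with unlimited fuel were treated in [3], [4]. The closest work is that of Rautela, Patil, Mulla and Kar [1], on scalar double integrators with a common budget $\beta$. Their Theorem 1 states that consensus is possible exactly when the spread of the initial velocities is below $2\beta$, or equals $2\beta$ and every slowest agent leads every fastest agent by at least $\beta^2$. Their Theorem 2 obtains the minimum time from triplets of agents. The abstract of the thesis [5] describes the corresponding reduction to groups of $n+1$ agents with $n$ states. The feasibility proof in [1] uses explicit planar boundary curves, and we know of no exact criterion for general linear agents.

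For a single system, controllability regions under magnitude and fuel bounds go back to Formal'skii [6] and Hájek [7]. Long-horizon reachable sets of impulsive systems are studied in [8], and infinite-horizon fuel-optimal control in [9]. Lemmas 1–3 below belong to this circle of ideas. We also use facial reduction [10] and Markov's exponential transform of moments [11], which Korobov and Sklyar applied to time-optimal control [12].

The paper makes three contributions.

1. We characterize the initial states from which consensus is possible, for every controllable pair and arbitrary positive budgets (Theorem 1). Corollary 1 and Theorem 2 give explicit forms for a common budget.
2. For scalar integrator chains with a common budget, we find the coefficient of $1/\varepsilon$ in the minimum time when the budget exceeds its critical value by $\varepsilon$. When the two extreme agents are unique and the critical budget is insufficient, we find the exact exponent and constant (Theorem 3).
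3. We prove that there is no controllable system for which groups of $n$ agents always determine the minimum time (Theorem 4).

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The agents $a_1,\dots,a_N$ obey
$$\dot{\mathbf x}_i=A\mathbf x_i+Bu_i,\qquad \mathbf x_i(0)=\mathbf x_{i0}\in\mathbb R^n,\qquad u_i(t)\in\mathbb R^d, \tag{1}$$
where $(A,B)$ is controllable. We write $|\cdot|$ for the Euclidean norm and $s_\pm=\max(\pm s,0)$, and we identify functions that agree a.e. The fuel used by an input is $F(u)=\int_0^\infty|u|\,dt$. Let $U_\beta$ be the set of measurable inputs on $[0,\infty)$ with bounded support, $|u|\le1$ and $F(u)\le\beta$. Agent $a_i$ has budget $\beta_i>0$.

**Definition 1.** Consensus is *possible at time* $T$ if some inputs $u_i\in U_{\beta_i}$ supported in $[0,T]$ give $\mathbf x_1(T)=\dots=\mathbf x_N(T)$. It is *possible* if this holds for some finite $T$.

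The states then remain equal, so consensus is also possible at every later time.

**Problem 1.** Decide whether consensus is possible, and find the least time $\bar t_f$ at which it is. We put $\bar t_f=\infty$ if it is impossible.

### B. Preliminaries

Let $Lu=\int_0^\infty e^{-At}Bu(t)\,dt$, and define the *reachable sets*
$$\mathcal R^\beta(T)=\{Lu: u\in U_\beta\text{ supported in }[0,T]\},\qquad \mathcal R^\beta=\bigcup_{T}\mathcal R^\beta(T).$$
The attainable set of $a_i$ at time $T$ is $e^{AT}(\mathbf x_{i0}+\mathcal R^{\beta_i}(T))$. Hence $e^{AT}z$ is a consensus point at time $T$ if and only if
$$z\in\bigcap_{i=1}^N\big(\mathbf x_{i0}+\mathcal R^{\beta_i}(T)\big). \tag{2}$$
The sets $\mathcal R^\beta(T)$ are convex, symmetric and increasing in $T$. They are compact by weak-$*$ compactness, and truncating inputs shows that they vary continuously with $T$. Thus the least time in Problem 1 exists whenever consensus is possible. The union $\mathcal R^\beta$ may be neither open nor closed.

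For $p\in\mathbb R^n$ put $g_p(t)=B^\top e^{-A^\top t}p$, so that $p^\top Lu=\int g_p^\top u\,dt$. If $p\ne0$, controllability and analyticity imply that the zeros of $g_p$ are isolated.

We use the following facts about convex sets in $\mathbb R^n$ [13, §§6, 11, 13, 21].

- **(C1)** A convex set contains the interior of its closure.
- **(C2)** If $C,D$ are nonempty, convex and disjoint, some linear function $\ell$ satisfies $\sup_C\ell\le\inf_D\ell$ and $\inf_C\ell<\sup_D\ell$.
- **(C3)** A closed convex set is determined by its support function. A finite sublinear function is the maximum of the linear functions below it.
- **(C4)** (Helly) Finitely many convex sets have a common point if every $n+1$ or fewer of them do.

Let $\Sigma_\beta$ be the set of measurable $\sigma:[0,\infty)\to[0,1]$ with bounded support and $\int\sigma=\beta$. Define
$$K_\beta(f)=\inf_{\lambda\in\mathbb R}\Big\{\lambda\beta+\int_0^\infty(f-\lambda)_+\,dt\Big\}.$$
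The next lemma is a form of the bathtub principle [14].

**Lemma 1.** Let $f$ be continuous on $[0,\infty)$, and either constant or with all level sets of measure zero. Then $\sup_{\sigma\in\Sigma_\beta}\int f\sigma=K_\beta(f)$. For nonconstant $f$, the supremum is attained if and only if some set $\{f>\lambda\}$ is bounded and has measure $\beta$. The indicator of that set is then the only maximizer.

*Proof.* The constant case is immediate. Otherwise, $(f-\lambda)\sigma\le(f-\lambda)_+$, with equality a.e. only for $\sigma=\mathbf 1_{\{f>\lambda\}}$. This gives the inequality "$\le$", the "if" part and uniqueness.

For $T>\beta$ there is a unique $\lambda_T$ such that $\{t\le T:f(t)>\lambda_T\}$ has measure $\beta$, and $\lambda_T$ is nondecreasing in $T$. The indicator of this set is the only maximizer among the $\sigma$ supported in $[0,T]$. Its value is $\lambda_T\beta+\int_0^T(f-\lambda_T)_+$. If $\lambda_T\to\infty$, the supremum is infinite. If not, Fatou's lemma gives "$\ge$".

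Finally, a maximizer supported in $[0,T_0]$, with $T_0>\beta$, equals this indicator for every $T\ge T_0$. Hence $\lambda_T=\lambda_{T_0}$ for these $T$, and $f\le\lambda_{T_0}$ on $[T_0,\infty)$. ∎

### C. Reachable Set Characterization

We use three types of *input classes*:

- type 0, the sets $U_\beta$;
- type 1, the sets $U_\beta(\hat e)=\{\sigma\hat e:\sigma\in\Sigma_\beta\}$, where $\hat e(t)$ is analytic and $|\hat e|\equiv1$;
- type 2, the sets consisting of one input.

In a class of type 1, all the fuel is spent and the thrust direction is prescribed, but the burn times are free. For a class $V$, let $h_V(p)=\sup_{u\in V}p^\top Lu$, and let $V[p]$ be the set of maximizers. Note that $V[p]=V$ if $p=0$ or $V$ has type 2.

**Lemma 2.** Let $p\neq0$. For $V=U_\beta$, put $f=|g_p|$ and $\hat e=g_p/|g_p|$. For $V=U_\beta(\hat e)$, put $f=g_p^\top\hat e$. In both cases $h_V(p)=K_\beta(f)$, and
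$$V[p]=\begin{cases}U_\beta(\hat e)&\text{if $f$ is constant},\\ \{\mathbf 1_{\{f>\lambda\}}\hat e\}&\text{if some $\{f>\lambda\}$ is bounded and has measure $\beta$},\\ \emptyset&\text{otherwise.}\end{cases}$$
In particular, $V[p]$ is either $V$, or empty, or a class of higher type.

*Proof.* Since $f$ is continuous and $f^2$ is analytic, Lemma 1 applies. This settles type 1.

For type 0 we have $g_p^\top u\le f|u|$, with equality a.e. only if $u=|u|\hat e$. Since $f>0$ a.e., an input with $F(u)<\beta$ is strictly improved by spending the remaining fuel along $\hat e$ after its support. It therefore suffices to maximize $\int f\sigma$ over $\Sigma_\beta$. If $f$ is constant, then $\hat e$ is analytic, as type 1 requires. ∎

Define
$$E=\Big\{p\in\mathbb R^n:\sup_{t\ge0}|e^{-A^\top t}p|<\infty\Big\},\qquad r=\dim E.$$
Thus $r$ counts the eigenvalues of $A$ in the open right half-plane with algebraic multiplicity, and those on the imaginary axis with geometric multiplicity. Put
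$$\|y\|_\beta=\max\{p^\top y:\ p\in E,\ K_\beta(|g_p|)\le1\}.$$

**Lemma 3.** The function $\|\cdot\|_\beta$ is a seminorm with kernel $E^\perp$, and
$$\{y:\|y\|_\beta<1\}\subseteq\mathcal R^\beta\subseteq\{y:\|y\|_\beta\le1\}.$$

*Proof.* By Lemma 2, $h(p)=K_\beta(|g_p|)$ is the support function of $\mathcal R^\beta$. By controllability, $q\mapsto\int_0^\beta|g_q|$ is a norm on $\mathbb R^n$. Hence there is $c_0>0$ such that, for all $s\ge0$,
$$c_0|e^{-A^\top s}p|\le\int_s^{s+\beta}|g_p|\,dt\le h(p)\le\beta\sup_{t\ge0}|g_p(t)|.$$
So $h$ is a norm on $E$ and is infinite elsewhere. By (C3), the closure of $\mathcal R^\beta$ is $\{y:\|y\|_\beta\le1\}$. Now apply (C1). ∎

## III. Consensus Region

### A. General Linear Agents

Define the *consensus radius*
$$\rho=\min_{z\in\mathbb R^n}\ \max_{1\le i\le N}\|z-\mathbf x_{i0}\|_{\beta_i}. \tag{3}$$
This is a coercive convex problem on the $r$-dimensional space $\mathbb R^n/E^\perp$, so the minimum is attained. The case $\rho=1$ is decided by the following test.

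> **Algorithm 1: Test at the critical radius**
>
> 1. Set $V_i=U_{\beta_i}$ for all $i$.
> 2. For $\mathbf p=(p_1,\dots,p_N)$, put $\Psi(\mathbf p)=\sum_i\big(p_i^\top\mathbf x_{i0}+h_{V_i}(p_i)\big)$. Choose any $\mathbf p$ with $\sum_ip_i=0$ and $\Psi(\mathbf p)\le0<\Psi(-\mathbf p)$. If there is none, **accept**.
> 3. If $\Psi(\mathbf p)<0$, or if some $V_i[p_i]$ is empty, **reject**.
> 4. Replace each $V_i$ by $V_i[p_i]$ and return to step 2.

Lemma 2 gives formulas for all the $h_{V_i}$ and $V_i[p_i]$. Each pass is therefore a finite-dimensional question about a sublinear function, with no search over inputs or final times. We make no claim about the numerical cost of a pass for general $A$.

**Theorem 1.** Let $(A,B)$ be controllable and $\beta_1,\dots,\beta_N>0$. Consensus is possible if and only if

(i) $\rho<1$, or

(ii) $\rho=1$ and Algorithm 1 accepts.

The algorithm stops after at most $2N+1$ passes, and its answer does not depend on the choices in step 2. Moreover, $\rho$ is the largest consensus radius of a group of at most $r+1$ agents.

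*Proof.* By (2) and Lemma 3, consensus is possible if $\rho<1$ and impossible if $\rho>1$. The last assertion is (C4) applied in $\mathbb R^n/E^\perp$. It remains to show that the algorithm stops and answers correctly.

Call $(u_1,\dots,u_N)\in\prod_iU_{\beta_i}$ a *solution* if $\mathbf x_{i0}+Lu_i$ is independent of $i$. We claim that every solution lies in $\prod_iV_i$ throughout the algorithm. This holds at step 1. If it holds when $\mathbf p$ is chosen, then every solution satisfies
$$0=\sum_ip_i^\top(\mathbf x_{i0}+Lu_i)\le\Psi(\mathbf p)\le0 .$$
Hence $\Psi(\mathbf p)=0$ and $u_i\in V_i[p_i]$ for all $i$. This proves the claim. It also shows that no solution exists when the algorithm rejects.

Next, suppose that no solution exists. At any pass, the nonempty convex set $C=\prod_i(\mathbf x_{i0}+LV_i)$ misses the subspace $D=\{(z,\dots,z):z\in\mathbb R^n\}$. Let $\mathbf p$ represent the linear function given by (C2). It is bounded below on $D$, so it vanishes on $D$, which means $\sum_ip_i=0$. The two inequalities in (C2) now read $\Psi(\mathbf p)\le0<\Psi(-\mathbf p)$. Thus the algorithm cannot accept.

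Finally, $\Psi(\mathbf p)=0$ at step 4. If $V_i[p_i]=V_i$ for all $i$, then each $p_i^\top Lu$ is constant on $V_i$, and $\Psi(-\mathbf p)=-\Psi(\mathbf p)=0$. This contradicts the choice of $\mathbf p$. By Lemma 2, step 4 therefore raises the type of at least one class and lowers none. This can happen at most $2N$ times. ∎

**Corollary 1.** Let all budgets equal $\beta$, and let $A$ have no eigenvalue with positive real part. Then $\rho=\beta^*/\beta$, where
$$\beta^*=\min_z\max_i\ \max\Big\{p^\top(z-\mathbf x_{i0}):\ p\in E,\ \sup_{t\ge0}|g_p(t)|\le1\Big\}.$$
If in addition $d=1$, the following hold.

(a) If $A$ is nonsingular, consensus is possible if and only if $\beta>\beta^*$.

(b) Let $\mathrm i\omega_k$ be the distinct imaginary-axis eigenvalues with $\omega_k\ge0$. Choose $\eta_k$ with $A^\top\eta_k=\mathrm i\omega_k\eta_k$ and $B^\top\eta_k=1$. If the positive $\omega_k$ are rationally independent, then $\beta^*=\max_kR_k$, where $R_k$ is the radius of the smallest disc containing $\eta_k^\top\mathbf x_{10},\dots,\eta_k^\top\mathbf x_{N0}$. An empty maximum is zero.

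*Proof.* For $p\in E$, the function $g_p$ is a trigonometric polynomial, hence almost periodic. For each $\delta>0$, the set where $|g_p|>\sup|g_p|-\delta$ therefore has infinite measure. So $K_\beta(|g_p|)=\beta\sup|g_p|$, which gives the formula for $\rho$.

(a) Suppose that $\rho=1$ and consensus occurs. Then $\|Lu_i\|_\beta=1$ for some $i$, so $\int g_pu_i=\beta\sup|g_p|$ for some nonzero $p\in E$. Hence $|g_p|$ attains its supremum on a set of positive measure, and the scalar analytic function $g_p$ is constant. Its derivative $-g_{A^\top p}$ vanishes, so $A^\top p=0$. This is a contradiction.

(b) Single-input controllability makes each eigenspace one-dimensional and permits the normalization. The elements of $E$ are $p=\operatorname{Re}\sum_kc_k\eta_k$, with $c_k$ real when $\omega_k=0$. For these, $g_p=\operatorname{Re}\sum_kc_ke^{-\mathrm i\omega_kt}$.

By Kronecker's theorem, the phases belonging to the positive $\omega_k$ are dense in the torus, so $\sup|g_p|=\sum_k|c_k|$. Therefore $\beta\|y\|_\beta=\max_k|\eta_k^\top y|$. The coordinates $\eta_k^\top z$ can be chosen independently, so (3) splits into one smallest-disc problem for each $k$. ∎

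Part (b) covers, for instance, a rigid mode together with any number of undamped flexible modes with rationally independent frequencies.

### B. Integrator Chains

Now let $\xi_i^{(M+1)}=u_i$, with $\xi_i\in\mathbb R^d$, $M\ge1$ and a common budget $\beta$. For $l=0,\dots,M$, put
$$y_{i,l}=(-1)^l\,l!\,\xi_i^{(M-l)}(0),\qquad \mu_l(u)=\int_0^\infty t^lu(t)\,dt,$$
and write $y_i=(y_{i,l})_l$ and $\mu=(\mu_l)_l$. In these coordinates, (2) says that $y_i+\mu(u_i)=z$ for all $i$.

Let $\mathcal M$ be the set of $m=(m_0,\dots,m_M)\in\mathbb R^{M+1}$ such that $m_0>0$ and $m=\mu(\sigma)$ for some $\sigma\in\Sigma_{m_0}$. Given any $m$ with $m_0>0$, define numbers $b_l$ by
$$1-\exp\Big(-\sum_{l=0}^Mm_l\zeta^{-l-1}\Big)=\sum_{l\ge0}b_l\zeta^{-l-1}.$$
Then $b_l-m_l$ is a polynomial in $m_0,\dots,m_{l-1}$. Put $H_{-1}=1$ and
$$H_{2a}=\det(b_{s+s'})_{s,s'=0}^a,\qquad H_{2a+1}=\det(b_{s+s'+1})_{s,s'=0}^a .$$
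For example,
$$H_0=m_0,\qquad H_1=m_1-\tfrac12m_0^2,\qquad H_2=m_0m_2-m_1^2-\tfrac1{12}m_0^4 .$$
Let $j$ be the least index in $\{1,\dots,M\}$ with $H_j\le0$, and let $j=M+1$ if there is none. We need the solution of Markov's moment problem [11] in the following form.

**Lemma 4.** There is a monic polynomial $\Pi$ of degree $j$, with distinct positive roots, such that $w=\mathbf 1_{\{t\ge0:\,\Pi(t)<0\}}$ satisfies $\mu_l(w)=m_l$ for $l<j$. If $j\le M$, then $m_j-\mu_j(w)=H_j/H_{j-2}$. Further, $m\in\mathcal M$ if and only if $\mu(w)=m$.

*Proof.* Since $H_0,\dots,H_{j-1}>0$, the numbers $b_0,\dots,b_{j-1}$ are the moments of a measure with $J=\lceil j/2\rceil$ atoms $0\le\ell_1<\dots<\ell_J$ and weights $\nu_s>0$, where $\ell_1=0$ exactly when $j$ is odd. This is the classical Gauss or Gauss–Radau representation in the truncated Stieltjes problem [11].

The function $G(\zeta)=1-\sum_s\nu_s/(\zeta-\ell_s)$ has a zero $\tau_s$ in each interval $(\ell_s,\ell_{s+1})$, where $\ell_{J+1}=\infty$. Let $w$ be the indicator of $\bigcup_s[\ell_s,\tau_s]$. For large $\zeta$,
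$$G(\zeta)=\prod_s\frac{\zeta-\tau_s}{\zeta-\ell_s}=\exp\Big(-\int\frac{w(t)}{\zeta-t}\,dt\Big).$$
Comparing coefficients gives $\mu_l(w)=m_l$ for $l<j$. Take the $j$ positive endpoints of these intervals as the roots of $\Pi$.

If $j=M+1$, the proof is complete. Let $j\le M$, and let $b_j'$ be the $j$-th moment of the atomic measure. The determinant $H_j$ is affine in $b_j$ with slope $H_{j-2}$. It vanishes at $b_j=b_j'$, because the matrix then has order $\lfloor j/2\rfloor+1$ and rank at most $\lfloor j/2\rfloor$. Hence
$$m_j-\mu_j(w)=b_j-b_j'=H_j/H_{j-2}\le0 .$$
If $\sigma\in\Sigma_{m_0}$ has moments $m$, then $\Pi(\sigma-w)\ge0$ pointwise, while its integral is $m_j-\mu_j(w)\le0$. Thus $\sigma=w$. The converse is clear. ∎

Let $v_i=\xi_i^{(M)}(0)$. Let $c$ and $\beta^*$ be the centre and radius of the smallest ball containing all $v_i$, and let $I=\{i:|c-v_i|=\beta^*\}$. When $\beta^*>0$, put $\hat e_i=(c-v_i)/\beta^*$ for $i\in I$.

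**Theorem 2.** For integrator chains with a common budget $\beta>0$, consensus is possible if and only if

(i) $\beta>\beta^*$, or

(ii) $\beta=\beta^*$ and there are $m^i\in\mathcal M$, $i\in I$, with $m^i_0=\beta^*$, such that for each $l$ the vector $y_{i,l}+m_l^i\hat e_i$ is independent of $i\in I$.

If the $\hat e_i$ do not all lie on one line, these linear equations have at most one solution $(m^i)_{i\in I}$. If $I=\{i,i'\}$, the condition in (ii) is equivalent to $(y_{i',l}-y_{i,l})/2=m_l\hat e_i$, $l=0,\dots,M$, for some $m\in\mathcal M$. In both cases Lemma 4 decides (ii).

*Proof.* Since $A$ is nilpotent, $E=\ker A^\top$, and $\|y\|_\beta=|y_0|/\beta$ in the present coordinates. So $\rho=\beta^*/\beta$, and only $\beta=\beta^*$ remains.

Uniqueness of the smallest ball forces $z_0=c$. By Lemma 3, an agent outside $I$ can reach every $z$ with $z_0=c$. For $i\in I$, the conditions $\int u_i=\beta\hat e_i$ and $u_i\in U_\beta$ hold exactly when $u_i=\sigma_i\hat e_i$ with $\sigma_i\in\Sigma_\beta$. This proves the criterion.

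Two nonparallel lines meet in at most one point, which gives the uniqueness statement. If $I=\{i,i'\}$, then $\hat e_{i'}=-\hat e_i$, and the equations become $y_{i',l}-y_{i,l}=(m^i_l+m^{i'}_l)\hat e_i$. By convexity of $\Sigma_\beta$, both $m^i$ and $m^{i'}$ may be replaced by their mean. ∎

**Remark 1.** For $d=M=1$, Lemma 4 gives $\mathcal M=\{m:m_0>0,\ m_1\ge m_0^2/2\}$. Condition (ii) then says that every slowest agent leads every fastest agent by at least $\beta^2$. This recovers [1, Theorem 1].

## IV. Minimum Time Consensus

Sections IV-A and IV-B concern scalar integrator chains ($d=1$).

### A. Minimum Fuel for One Agent over a Long Horizon

For $m\in\mathbb R^{M+1}$ with $m_0>0$, let $F_m(T)$ be the infimum of $F(u)$ over inputs supported in $[0,T]$ with $|u|\le1$ and $\mu(u)=m$. Then $F_m(T)\ge m_0$, with equality for large $T$ if $m\in\mathcal M$.

Suppose that $m\notin\mathcal M$, and take $j,\Pi,w$ from Lemma 4. Let $k$ be the least index with $\Delta:=\mu_k(w)-m_k\ne0$, so that $j\le k\le M$. Define
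$$\kappa(m)=\max\Big\{\Delta\,q_k:\ Q(s)=\sum_{l=j}^Mq_ls^l,\ \ 0\le Q\le2\text{ on }[0,1]\Big\}. \tag{4}$$
This number is positive. If $H_j<0$, then $k=j$ and $\Delta=-H_j/H_{j-2}>0$, and we may take $Q=2s^j$. If $H_j=0$, then $k>j$, and we may take $Q=s^j+\operatorname{sgn}(\Delta)s^k$.

**Lemma 5.** If $m_0>0$ and $m\notin\mathcal M$, then $T^k(F_m(T)-m_0)\to\kappa(m)$ as $T\to\infty$.

*Proof. Lower bound.* Let $Q(s)=s^jR(s)$ attain (4), and put
$$D(t)=T^{-j}\,\Pi(t)\,R(t/T).$$
This polynomial has degree at most $M$. Since $R\ge0$ on $[0,1]$, on the interval $[0,T]$ we have $D\le0$ where $w=1$ and $D\ge0$ where $w=0$. Beyond the largest root of $\Pi$ we have $0\le\Pi(t)\le t^j$, so $D(t)\le Q(t/T)\le2$. Before that root, $D=O(T^{-j})$. Thus $D\le2$ on $[0,T]$ for large $T$.

For $|u|\le1$, it follows that
$$|u|-u\ge D\,(w-u)\quad\text{on }[0,T].$$
Indeed, the right side is nonpositive where $w=1$, and it is at most $2u_-=|u|-u$ where $w=0$.

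For $l\ge j$, the coefficient of $t^l$ in $D$ is $T^{-l}(q_l+O(1/T))$. Also $\mu_l(w)=m_l$ for $l<k$. Integrating the last inequality for an input with $\mu(u)=m$ gives
$$F(u)-m_0\ge\sum_{l=k}^MT^{-l}\big(q_l+O(1/T)\big)\big(\mu_l(w)-m_l\big)=\kappa(m)T^{-k}+O(T^{-k-1}).$$
The error term does not depend on $u$.

*Upper bound.* For $\phi=(\phi_j,\dots,\phi_M)$, let $\pi(\phi)$ be the infimum of $2\int_0^1\psi_-$ over the bounded measurable $\psi$ on $[0,1]$ that vanish near $0$ and satisfy $\int_0^1s^l\psi=\phi_l$ for $j\le l\le M$. The function $\pi$ is finite and sublinear. The linear function $-\sum_lq_l\phi_l$ lies below $\pi$ if and only if $-\int Q\psi\le2\int\psi_-$ for all bounded $\psi$ vanishing near $0$. This holds if and only if $0\le Q\le2$ on $[0,1]$.

By (C3), $\pi(\phi)=\kappa(m)$ when $\phi_l=-\Delta\delta_{lk}$. Given $\eta>0$, choose $\psi$ with these moments and $2\int\psi_-\le\kappa(m)+\eta$. Put $f_T(t)=T^{-k-1}\psi(t/T)$ on $[0,T]$. Then
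$$\mu_l(f_T)=O(T^{j-1-k})\quad(l<j),\qquad \mu_l(f_T)=-\Delta\delta_{lk}\quad(l\ge j).$$

We correct the low moments by moving the switching times of $w$. The Jacobian of $(\mu_0(w),\dots,\mu_{j-1}(w))$ with respect to the $j$ positive switching times is a nonsingular Vandermonde matrix, up to column signs. By the inverse function theorem, shifts of size $O(T^{j-1-k})$ produce an indicator $\tilde w$ with $\mu_l(\tilde w+f_T)=m_l$ for $l<j$.

The residual $\theta_l=m_l-\mu_l(\tilde w+f_T)$ is $O(T^{j-1-k})$ for $j\le l\le k$ and $O(1)$ for $l>k$. In both cases $\theta_lT^{-l}=O(T^{-k-1})$. Fix bounded functions $\chi_l$ supported in $[\frac12,1]$ with $\int s^a\chi_l=\delta_{al}$ for $0\le a,l\le M$, and set
$$u(t)=\tilde w(t)+f_T(t)+\sum_{l=j}^M\theta_lT^{-l-1}\chi_l(t/T).$$
Then $\mu(u)=m$. For large $T$, the last two terms vanish on the support of $\tilde w$ and are uniformly small, so $|u|\le1$. Finally,
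$$F(u)-m_0=2\int u_-\le(\kappa(m)+\eta)T^{-k}+O(T^{-k-1}).$$
Since $\eta$ is arbitrary, the proof is complete. ∎

A consequence is that, for every $m$ with $m_0>0$,
$$\lim_{T\to\infty}T\,(F_m(T)-m_0)=M^2(m_0^2-2m_1)_+ . \tag{5}$$
If $H_1\ge0$, then $m\in\mathcal M$ or $k\ge2$, and both sides vanish. If $H_1<0$, then $j=k=1$ and $\Delta=m_0^2/2-m_1$. Markov's polynomial inequality gives $|Q'(0)|\le2M^2$ when $\deg Q\le M$ and $|Q-1|\le1$ on $[0,1]$. The polynomial $Q(s)=1-\cos(M\arccos(1-2s))$ is admissible in (4) and has $q_1=2M^2$. Hence $\kappa(m)=2M^2\Delta$.

### B. Minimum Time for $N$ Agents near the Critical Budget

Here $\beta^*=(\max_iv_i-\min_iv_i)/2$. Put $x_i=\xi_i^{(M-1)}(0)$. Among the agents with largest $v_i$, let $a_{\max}$ have the largest $x_i$. Among those with smallest $v_i$, let $a_{\min}$ have the smallest $x_i$. We give their data the same subscripts, and put $m=(y_{\max}-y_{\min})/2$.

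**Theorem 3.** Consider scalar integrator chains of order $M+1\ge2$ with $\beta^*>0$. Let $\bar t_f(\varepsilon)$ be the minimum time for the common budget $\beta^*+\varepsilon$.

(a) For all such initial states,
$$\lim_{\varepsilon\downarrow0}\varepsilon\,\bar t_f(\varepsilon)=M^2\big((\beta^*)^2+x_{\max}-x_{\min}\big)_+ .$$

(b) Suppose that the largest and the smallest $v_i$ are each attained by one agent only, and that consensus is impossible with budget $\beta^*$. Then $m\notin\mathcal M$ and, with $k$ and $\kappa(m)$ as in (4),
$$\bar t_f(\varepsilon)\sim\big(\kappa(m)/\varepsilon\big)^{1/k}\qquad(\varepsilon\downarrow0).$$
Every $k\in\{1,\dots,M\}$ occurs on a nonempty open set of initial states.

*Proof.* Let $\beta(T)$ be the infimum of the common budgets that permit consensus at time $T$. For inputs achieving consensus, $(u_{\min}-u_{\max})/2$ has moments $m$ and obeys the same magnitude and fuel bounds. Hence $\beta(T)\ge F_m(T)$.

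For an upper bound, send every agent to $z=(y_{\max}+y_{\min})/2$. By Lemma 3, the agents outside $I$ can reach $z$ with budget $\beta^*$ within some fixed time $T_0$. For $i\in I$, the input $\hat e_iu_i$ must have moments $m^i=\hat e_i(z-y_i)$, where $m^i_0=\beta^*$. Therefore
$$F_m(T)\le\beta(T)\le\max_{i\in I}F_{m^i}(T)\qquad(T\ge T_0).$$

The choice of $a_{\max}$ and $a_{\min}$ gives $m^i_1\ge m_1=(x_{\min}-x_{\max})/2$ for all $i\in I$. By (5), $T(\beta(T)-\beta^*)$ tends to the right side of (a). In case (b), both vectors $m^i$ equal $m$, and $m\notin\mathcal M$ by Theorem 2. Lemma 5 then gives $T^k(\beta(T)-\beta^*)\to\kappa(m)$.

To invert these limits, suppose that $T^k(\beta(T)-\beta^*)\to\kappa\ge0$, and take $T=(\kappa'/\varepsilon)^{1/k}$. For small $\varepsilon$, consensus at this time is possible if $\kappa'>\kappa$ and impossible if $0<\kappa'<\kappa$. Hence $\varepsilon\,\bar t_f(\varepsilon)^k\to\kappa$, which proves both formulas.

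Finally, $H_l$ depends only on $m_0,\dots,m_l$ and is affine in $m_l$ with slope $H_{l-2}$. Choosing $m_1,\dots,m_k$ in turn, we can arrange $H_1,\dots,H_{k-1}>0>H_k$. This condition is open, as is uniqueness of the two extreme agents. ∎

### C. Reduction to Groups of Agents

We return to the general system (1). Let $\bar t_f(S)$ be the minimum time for a group $S$ of agents. The sets in (2) are convex and increase with $T$, so (C4) gives, as in [1], [5],
$$\bar t_f=\max_{|S|\le n+1}\bar t_f(S). \tag{6}$$
When $\rho\ne1$, Theorem 1 decides feasibility from groups of $r+1$ agents, and $r$ may be much smaller than $n$. For scalar integrator chains of any order, $r=1$. The minimum time admits no such saving.

**Theorem 4.** For every controllable pair $(A,B)$ and every common budget $\beta>0$, there are $n+1$ initial states with $\bar t_f=\beta$ such that every $n$ of the agents can reach consensus strictly earlier.

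*Proof.* For $T\le\beta$, the support function of $\mathcal R^\beta(T)$ is $\int_0^T|g_p|$. For $p\ne0$, the maximizing input $g_p/|g_p|$ is unique. Hence $\mathcal R^\beta(\beta)$ is the unit ball of a strictly convex norm $\gamma$.

Fix a vector $q\ne0$. If $\gamma$ is differentiable at $y$ and $q^\top\nabla\gamma(y)=0$, then $y$ is the unique minimizer of $\gamma$ on the line $y+\mathbb Rq$. By Fubini's theorem, such points form a null set. Since $\gamma$ is differentiable a.e., its gradients are not contained in any finite union of proper subspaces.

We can therefore choose, one at a time, points $y^1,\dots,y^{n+1}$ with $\gamma(y^i)=1$ such that every $n$ of the gradients $p_i=\nabla\gamma(y^i)$ are linearly independent. There is a relation $\sum_i\alpha_ip_i=0$ with all $\alpha_i\neq0$. Replacing $y^i$ by $-y^i$ where needed makes all $\alpha_i$ positive.

Put $\mathbf x_{i0}=-y^i$. Then $z=0$ satisfies (2) at time $\beta$. If some $z$ satisfied (2) at a time $T<\beta$, we would have
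$$p_i^\top(z+y^i)\le\int_0^T|g_{p_i}|<\int_0^\beta|g_{p_i}|=p_i^\top y^i .$$
Then $p_i^\top z<0$ for all $i$, contradicting $\sum_i\alpha_ip_i=0$. So $\bar t_f=\beta$.

For a group $S$ of $n$ agents, solve $p_i^\top z=-1$ for $i\in S$. For small $\delta>0$ we have $\gamma(y^i+\delta z)<1$ for all $i\in S$. The convex set $\bigcup_{T<\beta}\mathcal R^\beta(T)$ has closure $\mathcal R^\beta(\beta)$, so by (C1) it contains these points. Hence $\bar t_f(S)<\beta$. ∎

**Remark 2.** The groups in (6) need not all be examined. The sets in (2) form nested families of compact convex sets, so a feasible instance is a quasiconvex program in the sense of Amenta, Bern and Eppstein; see [15]. For fixed $n$, the known randomized algorithms described there use an expected $O(N)$ subproblems of bounded size.

## V. Example

Consider triple integrators with states $(\xi,\dot\xi,\ddot\xi)$. Let $\mathbf x_{10}=[-\alpha,1,-1]^\top$ and $\mathbf x_{20}=[\alpha,-1,1]^\top$, and add any number of agents with $|\ddot\xi_i(0)|<1$. Then $\beta^*=1$ and $m=(1,1,2\alpha)$, so
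$$H_1=\tfrac12,\qquad H_2=2\alpha-\tfrac{13}{12}.$$
With $\beta=1$, the double-integrator condition of [1] holds for the components $(\dot\xi,\ddot\xi)$, whatever the value of $\alpha$. By Theorem 2, consensus of the full states is possible exactly when $\alpha\ge13/24$. At $\alpha=13/24$, the inputs $u_1=-u_2=\mathbf 1_{[1/2,\,3/2]}$ bring $a_1$ and $a_2$ to the origin. For $\alpha<13/24$ we have $j=k=2$, and Theorem 3 gives
$$\bar t_f(\varepsilon)\sim\sqrt{\frac{13/6-4\alpha}{\varepsilon}} .$$

Next, take the twelve double integrators of [1, Section V]. Their extreme agents start at $[0,0]^\top$ and $[40,64]^\top$, so $\beta^*=32$. Theorem 3(a) gives $\bar t_f\sim1064/(\beta-32)$ as $\beta\downarrow32$.

## VI. Conclusions

We obtained a necessary and sufficient condition for consensus of identical controllable linear agents under magnitude and fuel bounds. A convex radius decides the question away from the critical case, and at most $2N+1$ finite-dimensional tests decide the critical case. For scalar integrator chains with a common budget and unique extreme agents, the moments that obstruct consensus at the critical budget also give the exact growth of the minimum time just above it. We also showed that the group size $n+1$ in the minimum-time formula cannot be lowered for any controllable system.

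The exact growth remains open when the extreme agents are tied and the limit in Theorem 3(a) is zero. It also remains open for systems other than scalar integrator chains.

## References

[1] A. Rautela, D. U. Patil, A. Mulla, and I. N. Kar, "Minimum-time consensus of a multi-agent system under fuel constraints," arXiv:2407.19927, 2024.

[2] G. Notarstefano and F. Bullo, "Distributed consensus on enclosing shapes and minimum time rendezvous," in *Proc. IEEE Conf. Decision and Control*, 2006.

[3] C. Hu and Z. Chen, "Distributed MIN-MAX optimization application to time-optimal consensus: An alternating projection approach," arXiv:1406.2459, 2014.

[4] A. K. Mulla, D. U. Patil, and D. Chakraborty, "Computation of the target state and feedback controls for time optimal consensus in multi-agent systems," *Int. J. Control*, vol. 91, 2018.

[5] A. Rautela, *Computation of Optimal Consensus in Multi-Agent Systems Using Gröbner Basis*, Ph.D. thesis abstract, IIT Delhi.

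[6] A. M. Formal'skii, *Controllability and Stability of Systems with Limited Resources* (in Russian). Nauka, 1974.

[7] O. Hájek, "$L_1$-optimization in linear systems with bounded controls," *J. Optim. Theory Appl.*, vol. 29, 1979.

[8] A. I. Ovseevich, "The structure of the attractor of shapes of reachable sets," *Funct. Anal. Appl.*, vol. 44, pp. 139–145, 2010.

[9] A. Agrachev and B. Kazandjian, "Optimal control for linear systems with $L^1$-norm cost," arXiv:2404.07913, 2024.

[10] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," *J. Math. Anal. Appl.*, vol. 83, 1981.

[11] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. Amer. Math. Soc., 1977.

[12] V. I. Korobov and G. M. Sklyar, "Time optimality and the power moment problem," *Mat. Sbornik*, vol. 134, 1987.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

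[14] E. H. Lieb and M. Loss, *Analysis*, 2nd ed. Amer. Math. Soc., 2001.

[15] D. Eppstein, "Quasiconvex programming," arXiv:cs/0412046, 2004.
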